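\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{Def}{Definition}[section]
\newtheorem{Rem}[Def]{Remark}
\newtheorem{Lemma}[Def]{Lemma}
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Ex}[Def]{Example}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Cor}[Def]{Corollary}
\newtheorem{Notation}[Def]{Notation}
\newtheorem{Ass}[Def]{Assumptions}
\newtheorem{Prob}[Def]{Control problem}

\newcommand{\R}{\mathbb R}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\Pot}{\mathbb V}
\newcommand{\Vcl}{\mathbb V_{\mathrm{cl}}}
\newcommand{\Hcl}{H_{\mathrm{cl}}}
\newcommand{\cB}{\mathbb B}
\newcommand{\cV}{\mathcal V}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\Xeq}{\hat X}
\newcommand{\Aeq}{\hat A}
\newcommand{\Const}{\mathrm{Const}}
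\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The reach of energy shaping for large underactuated particle systems with generic interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study local set-point stabilization by IDA-PBC for Cucker--Smale systems with a pair potential and $m$ inputs, when the number of particles exceeds a threshold depending only on $m$ and the space dimension. The closed-loop Hamiltonian is required to be a sum of kinetic and potential energy with a nondegenerate minimum. Its inertia may depend on the positions, and the interconnection and damping operators are arbitrary. For a residual set of even pair potentials and every collision-free assignable target, we prove that a strictly dissipative closed loop of this type exists if and only if two linear matrix inequalities in one symmetric matrix of size at most $m$ are feasible. In that case an explicit feedback makes positions and velocities converge locally exponentially. Under the same assumptions, energy shaping is impossible if the Hessian of the potential has more than $2m$ nonpositive eigenvalues, even when the linearization is controllable. This obstruction also holds for generic radial potentials at equilibria in general position.
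\end{abstract}

\section{Introduction}

The Cucker--Smale model \cite{CS} with an interaction potential describes particles that align their velocities while attracting and repelling each other. It is port-Hamiltonian \cite{JT}, so it is natural to stabilize a configuration by a feedback that retains this structure. This is the aim of \emph{interconnection and damping assignment passivity-based control} (IDA-PBC) \cite{OSME}. Happ, Jacob and Totzeck \cite{HJT} showed that instantaneous rolling horizon control produces such a feedback, and they studied its rates in \cite{HJT2}. They prove convergence to the prescribed configuration for surjective control operators. They also note the lack of an explicit description of the port-Hamiltonian closed loops that a given control operator can realize. This leaves open what the method can achieve when a few inputs act on many particles.

If the closed-loop Hamiltonian is unrestricted, a converse Lyapunov theorem turns stabilizing feedbacks into IDA-PBC feedbacks \cite{OSME}. For mechanical systems, the method asks for a Hamiltonian that is again a sum of kinetic and potential energy \cite{OSGB}, and the two summands have to solve nonlinear partial differential equations. Checkable necessary and sufficient conditions are known for linear systems and for one unactuated degree of freedom \cite{Chang}, see also \cite{Gh}. In these cases controllability of the linearization suffices. Sufficient conditions for two unactuated degrees of freedom are given in \cite{NCL}, and explicit designs under structural assumptions in \cite{Don,Wu}. Physical damping imposes a further inequality on the solution \cite{GS}.

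In this article we decide the question in the opposite regime, where the number $m$ of inputs is fixed and the number $N$ of particles in $\R^d$ is at least some $N_0(m,d)$. For generic even pair potentials and collision-free targets, the existence of a strictly dissipative mechanical closed loop is equivalent to two linear matrix inequalities (Theorem \ref{thm:main}). They involve only the control operator, the alignment operator and the Hessian at the target. Whenever they are feasible, a closed formula gives a stabilizing feedback. The Hessian can then have at most $2m$ nonpositive eigenvalues, whereas the closed-loop Hamiltonian of \cite{HJT} has a nondegenerate minimum only if there are at most $m$. For generic radial potentials we prove necessity of the first inequality, and hence the bound $2m$, at equilibria in general position.

Sufficiency holds for every smooth potential and every $N$. The main work is necessity, since all position-dependent inertia operators have to be considered. Without inputs, the matching equations are the classical equations for a first integral that is quadratic in the velocities. For generic metrics, the absence of additional polynomial integrals is proved in \cite{KM}. Two new difficulties arise here. The inputs contribute free functions of all positions, while a pair potential is a single function of $d$ variables. Moreover, nontrivial solutions always exist and have to be identified. We show that, in a suitable identity, the inputs only contribute sums of boundedly many products, that is, polynomials of bounded \emph{strength} in the sense of \cite{AH}. We then show that such terms cannot compensate the interactions of many particles. Our notion of genericity is modelled on the transcendence condition of Le Gal \cite{LeGal}.

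All results are local in the positions and concern finitely many particles. We do not estimate $N_0$, and we do not verify genericity for any particular potential.

Section \ref{sec:frame} introduces the model and the design problem. The explicit feedback is constructed in Section \ref{sec:feedback}. In Section \ref{sec:matching} we derive the identity mentioned above, and in Section \ref{sec:rigid} we use it to determine the closed-loop inertia. Section \ref{sec:appl} contains the resulting criterion and its consequences. One combinatorial proof is deferred to the appendix.

\section{A port-Hamiltonian design problem for interacting particle systems}\label{sec:frame}

\subsection{Running example}

For an element $X$ of $(\R^d)^N$, or a map with values in this space, we write $X_{ij}=X_i-X_j$.

\begin{Ex}[Cucker--Smale model with a pair potential]\label{ex:CS}
Let $E=(\R^d)^N$ carry the Euclidean scalar product and let $\cB\colon U\to E$ be linear. We consider
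\begin{equation}\label{eq:sys}
\dot X=V,\qquad \dot V=-\Psi(X)V-\nabla\Pot(X)+\cB u,
\end{equation}
where
\[
\Pot(X)=\frac1N\sum_{i<j}\cV(X_{ij}),\qquad (\Psi(X)V)_i=\frac1N\sum_{j\ne i}\psi(|X_{ij}|)V_{ij}.
\]
Here $\psi\ge0$ is smooth on $(0,\infty)$ and $\cV$ is smooth and even on $\R^d\setminus\{0\}$. The symmetric operators $\Psi(X)$ and $\nabla^2\Pot(X)$ vanish on $\Const=\{(z,\dots,z)\mid z\in\R^d\}$.
\end{Ex}

We treat two classes of potentials together by writing $\cV=\varphi\circ\pi$.
\begin{itemize}
\item In the \emph{even case}, $\pi(z)=z$, and $z\sim z'$ means $z=\pm z'$. A configuration is \emph{admissible} if its points are distinct.
\item In the \emph{radial case}, $\pi(z)=|z|^2/2$, and $z\sim z'$ means $|z|=|z'|$. A configuration is \emph{admissible} if its points are distinct, no $d+1$ of them lie on a hyperplane, and no $\binom{d+2}2$ of them lie on a quadric, that is, on the zero set of a nonzero polynomial of degree at most two.
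\end{itemize}
Admissible configurations form an open dense set. They have the following property.
\begin{itemize}
\item[(A)] For given $z\in\R^d$ and $i\neq i'$, each of the relations $X_{ij}\sim z$ and $X_{ij}\sim X_{i'j}$ holds for at most $\binom{d+2}2$ indices $j$.
\end{itemize}
The \emph{$k$-jet} of $\varphi$ at a point is the list of its partial derivatives of order at most $k$. We denote their number by $\delta_k$.

\begin{Def}\label{def:generic}
The potential $\cV$ is \emph{generic} in its class if the following holds for all $k,n$ and all nonzero, pairwise inequivalent $z_1,\dots,z_n\in\R^d$. The points $\pi(z_l)$ and the $k$-jets of $\varphi$ at these points generate a field of transcendence degree at least $n\delta_k$ over $\QQ$.
\end{Def}

\begin{Lemma}\label{lem:residual}
Let $\varphi_0\circ\pi$ be any potential in one of the two classes. Then $(\varphi_0+f)\circ\pi$ is generic for a residual set of Schwartz functions $f$, taken to be even in the even case.
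\end{Lemma}
\begin{proof}
This is a transversality argument, compare \cite{LeGal}. If the condition fails, then the tuple of points and jets lies in one of countably many algebraic sets $\Gamma$ that are defined over $\QQ$ and have dimension less than $n\delta_k$. Fix $\Gamma$ and a compact set of allowed tuples $(\pi(z_l))_l$. Avoiding $\Gamma$ over this compact set is an open condition on $f$.

By Hermite interpolation, a finite-dimensional space $\mathcal F$ of (even) polynomials times a Gaussian realizes all $k$-jets at every allowed tuple. The map that sends a tuple and $f'\in\mathcal F$ to the points and jets of $\varphi_0+f+f'$ is therefore a submersion. The preimage of $\Gamma$ has dimension less than $\dim\mathcal F$, so almost every $f'$ avoids $\Gamma$. Thus the condition is also dense, and Baire's theorem applies.
\end{proof}

\subsection{Abstract framework}

In Sections \ref{sec:feedback} and \ref{sec:matching} we consider \eqref{eq:sys} under the following assumptions only.

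\begin{Ass}
The space $E$ is Euclidean and $Y=\operatorname{ran}\cB$ has dimension at most $m$. The maps $\Pot$ and $\Psi=\Psi^*\geq0$ are smooth near the target $\Xeq\in E$. The target is assignable, that is, $\nabla\Pot(\Xeq)\in Y$.
\end{Ass}

We put $W=Y^\perp$ and denote the orthogonal projections onto $Y$ and $W$ by $P$ and $Q$. Further,
\[
A(X)=\nabla^2\Pot(X),\qquad \Aeq=A(\Xeq),\qquad Z(X)=(Y+A(X)Y)^\perp .
\]
The space $Z(X)=\{w\in W\mid PA(X)w=0\}$ has codimension at most $2m$ in $E$.

\begin{Prob}\label{prob}
Find a neighborhood $\Omega$ of $\Xeq$, a feedback $u=u(X,V)$ on $\Omega\times E$ and a Hamiltonian
\[
\Hcl(X,V)=\tfrac12\ip{V}{T(X)^{-1}V}+\Vcl(X)
\]
such that the closed-loop vector field equals $(J_d-R_d)\nabla\Hcl$ on $\Omega\times E$. Here $J_d(X,V)$ is skew-symmetric, $R_d(X,V)$ is positive semidefinite, $T=T^*>0$ and $\Vcl$ are smooth, $\nabla\Vcl(\Xeq)=0$ and $\nabla^2\Vcl(\Xeq)>0$.
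\end{Prob}

We call a solution a \emph{design}. It is \emph{strict} if the derivative of $\Hcl$ along the closed loop satisfies $\dot H_{\mathrm{cl}}(\Xeq,V)<0$ for all $V\ne0$. As in \cite{OSGB,Chang,HJT}, the port-Hamiltonian identity is required for all velocities. Arbitrary gyroscopic forces are allowed.

\section{An explicit feedback based on the interaction force}\label{sec:feedback}

For a symmetric operator $\kappa$ on $Y$, we define $M_\kappa\colon W\to E$ by $M_\kappa w=w+\kappa P\Aeq w$. We consider the linear matrix inequalities in $\kappa$
\begin{align}
\ip{\Aeq w}{M_\kappa w}&>0\quad\text{for all }w\in W\setminus\{0\},\tag{L1}\label{L1}\\
\ip{\Psi(\Xeq)w}{M_\kappa w}&>0\quad\text{for all }w\in W\setminus\{0\}.\tag{L2}\label{L2}
\end{align}
Recall Finsler's lemma: a quadratic form that is positive definite on the kernel of a linear map $D$ becomes positive definite after adding a large multiple of $\norm{D\,\cdot\,}^2$. Since $\ip{\Aeq w}{M_\kappa w}=\ip{\Aeq w}{w}+\ip{P\Aeq w}{\kappa P\Aeq w}$, it shows that
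\begin{equation}\label{eq:finsler}
\eqref{L1}\text{ is feasible}\iff\Aeq\text{ is positive definite on }Z(\Xeq).
\end{equation}

The idea of the construction is to replace the actuated position by a combination of this position and the force acting on it. For $\beta,\gamma>0$ we set
\[
y=P(X-\Xeq),\qquad p=P\nabla\Pot(X)-\nabla\Pot(\Xeq)-P\Aeq y,\qquad h=y-\kappa p,
\]
and
\begin{align}
\Vcl&=\Pot-\ip{\nabla\Pot(\Xeq)}{y}-\tfrac12\ip{y}{\Aeq y}-\tfrac12\ip{p}{\kappa p}+\tfrac\beta2\norm h^2,\nonumber\\
\Hcl&=\tfrac12\norm{QV}^2+\tfrac12\norm{Dh\,V}^2+\Vcl,\nonumber\\
\cB u&=(Dh|_Y)^{-1}\big(Dh\,(\Psi V+\nabla\Pot)-D^2h[V,V]-p-\beta h-\gamma Dh\,V\big).\label{eq:feedback}
\end{align}
We have $Dh(\Xeq)=P-\kappa P\Aeq Q$. Hence $Dh|_Y$ is invertible near $\Xeq$, and a right inverse of $\cB$ on $Y$ turns \eqref{eq:feedback} into a smooth feedback. The components of $h$ play the role of the characteristic coordinates of \cite{Kot}.

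\begin{Thm}[Explicit design]\label{thm:suff}
If $\kappa$ satisfies \eqref{L1} and \eqref{L2}, then for large $\beta$ and $\gamma$ the feedback \eqref{eq:feedback} gives a strict design, and $(\Xeq,0)$ is locally exponentially stable. If $\Psi=0$ and $\kappa$ satisfies \eqref{L1}, then it gives a design for large $\beta$.
\end{Thm}
\begin{proof}
Differentiation yields
\begin{equation}\label{eq:dVcl}
D\Vcl\,V=\ip{\nabla\Pot}{QV}+\ip{p+\beta h}{Dh\,V}.
\end{equation}
Since $Q\nabla\Pot$, $p$ and $h$ vanish at $\Xeq$, this point is critical, and the Hessian there is the form
\[
\ip{\Aeq V}{QV}+\ip{Dp\,V}{Dh\,V}+\beta\norm{Dh\,V}^2 .
\]
On $\ker Dh(\Xeq)=M_\kappa W$ it is positive definite by \eqref{L1}. Hence it is positive definite for large $\beta$.

The map $q=\Phi(X)=Q(X-\Xeq)+h(X)$ is a local diffeomorphism, and $\Hcl=\frac12\norm{\dot q}^2+\Vcl$. The feedback enforces $\ddot h=-p-\beta h-\gamma\dot h$. By \eqref{eq:dVcl}, the closed loop is therefore
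\[
\ddot q=-\nabla(\Vcl\circ\Phi^{-1})(q)-\mathcal R(q)\dot q,\qquad \mathcal R=Q\Psi\,(D\Phi)^{-1}+\gamma P .
\]
We have $\ip{\dot q}{\mathcal R\dot q}=\ip{QV}{\Psi V}+\gamma\norm{Dh\,V}^2$. This form is nonnegative if $\Psi=0$. Under \eqref{L2} it is positive definite near $\Xeq$ for large $\gamma$. Splitting $\mathcal R$ into its skew-symmetric and symmetric parts gives the port-Hamiltonian form, which is preserved by the change of variables. In the positive definite case the linearization is asymptotically stable by LaSalle's principle, which implies local exponential stability.
\end{proof}

\section{Consequences of the matching equations}\label{sec:matching}

We now start from an arbitrary design and define
\[
g=(QT|_W)^{-1}\colon W\to W,\qquad L=PTg\colon W\to Y .
\]
Then $g$ is symmetric and positive definite, and $Tgv=v+Lv$ for $v\in W$. The next lemma contains the known matching and dissipation conditions \cite{Chang,GSZ,GS} in the form that we need. We write $\partial_v$ for a directional derivative.

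\begin{Lemma}\label{lem:match}
Every design satisfies, on $\Omega$ and for all $v\in W$,
\begin{equation}\label{eq:match}
\ip{v}{(\partial_{v+Lv}\,g)v}=0,\qquad \partial_{v+Lv}\Vcl=\ip{gv}{\nabla\Pot}.
\end{equation}
The form $\ip{\Aeq w}{T(\Xeq)w'}$ is symmetric and positive definite on $W$. If the design is strict, then $\ip{\Psi(\Xeq)w}{T(\Xeq)w}>0$ for $w\in W\setminus\{0\}$.
\end{Lemma}
\begin{proof}
For $V=sTw$ with $s\in\R$ and $w\in W$, the vector $\nabla_V\Hcl=sw$ is orthogonal to $Y$. Thus the feedback does not enter
\[
\dot H_{\mathrm{cl}}=s\big(\ip{\nabla\Vcl}{Tw}-\ip{\nabla\Pot}{w}\big)-s^2\ip{\Psi w}{Tw}-\tfrac{s^3}2\ip{w}{(\partial_{Tw}T)w}.
\]
This is nonpositive for all $s$, so the coefficients of $s$ and $s^3$ vanish. Taking $w=gv$ gives \eqref{eq:match}, and the last assertion follows as well. Differentiating the coefficient of $s$ at $\Xeq$ gives $\Aeq w=\nabla^2\Vcl(\Xeq)T(\Xeq)w$, which proves the remaining assertion.
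\end{proof}

\begin{Notation}
From now on, \emph{bounded} means bounded by a constant that depends only on $m$ and $d$. If a hypothesis contains such bounds, the bounds in the conclusion depend on them. We fix the integer $k_*>d+3$ defined in the appendix, which is bounded in terms of $d$. Smooth functions of $x$ are identified with their Taylor series at $0$. The homogeneous part of degree $n$ of a series $F$ is $F^{(n)}$, and $\cE F=\sum_n nF^{(n)}$ is the Euler operator.
\end{Notation}

\begin{Def}
A scalar or vector-valued series $F$ is \emph{thin} if each $F^{(n)}$ with $3\le n\le k_*$ is a sum of boundedly many products of a scalar form and a scalar or vector-valued form, both of positive degree. An ideal is \emph{small} if it is generated by boundedly many linear and quadratic forms.
\end{Def}

Sums of boundedly many thin series are thin. We use four further rules.
\begin{itemize}
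\item[(T1)] Let $f$ be scalar with $f(0)=0$. Then $fF$ is thin if $F(0)=0$ or if $f$ is thin.
\item[(T2)] If $F$ is thin and has no terms of degree less than three, then $\ip{F}{F'}$ is thin for every $F'$.
\item[(T3)] Elements of a small ideal are thin. In particular, a series on $E$ is thin if its restriction to $W$ is.
\item[(T4)] Let $f(0,y)=0$ for all $y$ in a space of bounded dimension, and let $\eta(0)=\eta'(0)$. Then $f(x,\eta(x))-f(x,\eta'(x))$ is thin.
\end{itemize}
The first three are immediate. The last follows from (T1) and the integral form of the mean value theorem in $y$.

For maps $a,b,c\colon E\to E$, a vector $\xi\in E$ and a point $X$, we consider the series
\begin{equation}\label{eq:Theta}
\Theta(x)=\ip{A(X+x)a(x)}{\xi}-\ip{A(X+x)b(x)}{x}+\ip{\nabla\Pot(X+x)}{c(x)} .
\end{equation}

\begin{Prop}[Elimination of the inputs]\label{prop:elim}
Consider a design and a point $X\in\Omega$ with $P\nabla\Vcl(X)=0$.

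\noindent\textup{(i)} There is a smooth map $\eta\colon W\to Y$, defined near $0$ and with $\eta(0)=0$, such that $\bar a(x)=g(X+x+\eta(x))x$ is thin.

\noindent\textup{(ii)} Let $a=(\bar a^{(1)}+\bar a^{(2)})\circ Q$, let $w\in Z(X)$ and let $\xi=T(X)w$. There are polynomial maps $b,c$ of degree at most two with $b(0)=w$ and $c(0)=0$ such that $\Theta$ is thin.
\end{Prop}
\begin{proof}
For small $x\in W$, solve $\dot y=L(X+tx+y)x$ with $y(0)=0$, and put $\eta(x)=y(1)$ and $\sigma(x)=X+x+\eta(x)$. Then $y(t)=\eta(tx)$, so $D\eta(x)x=L(\sigma(x))x$. Let $(e_\nu)$ be an orthonormal basis of $Y$, and define
\[
G=g\circ\sigma,\qquad q_\nu=(\partial_{e_\nu}g)\circ\sigma,\qquad \theta_\nu=(L\circ\sigma-D\eta)^*e_\nu,\qquad \chi_\nu=\ip{x}{q_\nu x}.
\]
We have $\ip{\theta_\nu(x)}{x}=0$. In particular, $\theta_\nu(0)=0$ and $D\eta(0)=L(X)$. We regard $G$ and $q_\nu$ also as bilinear forms.

Differentiate the first equation in \eqref{eq:match} in the direction $e_\nu$ and evaluate at $\sigma(x)$ with $v=x$. This gives
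\[
(\cE-2)\chi_\nu=-\sum_{\nu'}\ip{(\partial_{e_\nu}L)(\sigma)x}{e_{\nu'}}\,\chi_{\nu'} ,
\]
so $\chi_\nu$ is thin by (T1). The same equation in \eqref{eq:match}, evaluated at $\sigma(x)$ and polarized, reads
\begin{equation}\label{eq:polar}
\sum_{\mathrm{cyc}}(\partial_vG)[v',v'']=-\sum_\nu\sum_{\mathrm{cyc}}\ip{\theta_\nu}{v}\,q_\nu[v',v''],
\end{equation}
with sums over the cyclic permutations of $v,v',v''\in W$. Taking all three vectors equal to $x$ shows that $G^{(n)}[x,x]=0$ for $n\ge1$. Hence $(\partial_{v''}G^{(n)})[x,x]=-2G^{(n)}[x,v'']$. Taking $v=v'=x$ in \eqref{eq:polar} now yields
\[
2(n-2)\,\bar a^{(n)}=-\Big(\sum_\nu\chi_\nu\theta_\nu\Big)^{(n)},\qquad n\ge2 .
\]
This proves (i). Since $\chi_\nu$ is thin and vanishes to second order, the product rule and (T1) show that $\partial_{v_0}\bar a$ and $\nabla\ip{\bar a}{v_0}$ are also thin for every fixed $v_0\in W$.

For (ii), let $v_0=g(X)^{-1}w$, so that $\xi=v_0+L(X)v_0$, and put $\bar b=Gv_0$. Equation \eqref{eq:polar} with $v=x$ and $v'=v_0$ becomes
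\[
(\cE-2)\bar b=-\partial_{v_0}\bar a-\nabla\ip{\bar a}{v_0}-\sum_\nu\big(\ip{\theta_\nu}{v_0}\,q_\nu x+\ip{q_\nu x}{v_0}\,\theta_\nu\big).
\]
Thus $\bar b$ and $\bar c=\partial_{v_0}\bar a-(\cE+1)\bar b$ are thin. Moreover, $\bar b(0)=w$ and $\bar c(0)=0$.

Put $F=\nabla\Pot\circ\sigma$ and $f_\nu=(\partial_{e_\nu}\Vcl)\circ\sigma$. By assumption, $f_\nu(0)=0$. The second equation in \eqref{eq:match} gives
\[
\cE(\Vcl\circ\sigma)=\ip{\bar a}{F},\qquad \partial_{v_0}(\Vcl\circ\sigma)=\ip{\bar b}{F}-\sum_\nu\ip{\theta_\nu}{v_0}f_\nu .
\]
Since $\partial_{v_0}\cE=(\cE+1)\partial_{v_0}$, we obtain
\[
\ip{\bar a}{A(\sigma)(v_0+\partial_{v_0}\eta)}-\ip{\bar b}{A(\sigma)(x+\cE\eta)}+\ip{\bar c}{F}=-(\cE+1)\sum_\nu\ip{\theta_\nu}{v_0}f_\nu .
\]
The right-hand side is thin by (T1). So is
\[
\ip{\bar b}{A(\sigma)\cE\eta}=\sum_\nu\ip{\cE\eta}{e_\nu}\ip{\bar b}{A(\sigma)e_\nu},
\]
because $w\in Z(X)$ means that $\ip{w}{A(X)e_\nu}=0$. In the remaining terms we replace $(\eta,\partial_{v_0}\eta)$ by $(0,L(X)v_0)$ using (T4), and we truncate $\bar a,\bar b,\bar c$ after degree two using (T2). Composing the truncations with $Q$ and applying (T3) proves (ii).
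\end{proof}

\section{Rigidity of the closed-loop inertia}\label{sec:rigid}

We return to Example \ref{ex:CS}. Throughout this section, $\cV$ is generic in one of the two classes, all configurations are admissible, and $N$ exceeds a sufficiently large bounded threshold. The first lemma uses the standard bound for strength by the codimension of the singular locus.

\begin{Lemma}\label{lem:rank}
Let $k,k'\ge2$ and let $F$ be a sum of $C$ products of two forms of positive degree. If $F=\sum_l\mu_l\sigma_l^k$, then at most $2C$ coefficients $\mu_l$ are nonzero. If $F=\sum_{l,l'}\mu_{ll'}\sigma_l^k\tau_{l'}^{k'}$, then the matrix $(\mu_{ll'})$ has rank at most $4C$.
\end{Lemma}
\begin{proof}
The common complex zero set of the factors has an irreducible component of codimension at most $2C$, and $\nabla F$ vanishes on it. At most $2C$ coordinates $\sigma_l$ vanish identically on this component. This proves the first claim. In the second case, $\sum_{l'}\mu_{ll'}\tau_{l'}^{k'}$ vanishes on the component for all other $l$. The map $(\tau_{l'})\mapsto(\tau_{l'}^{k'})$ has finite fibers, so these rows have rank at most $2C$.
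\end{proof}

For a pair potential, the series \eqref{eq:Theta} has the form
\begin{equation}\label{eq:pairs}
N\Theta=\sum_{e=(i,j),\ i<j}\ \sum_{1\le|\alpha|\le2}C_e^\alpha(x)\,(\partial^\alpha\varphi)\big(\pi(X_{ij}+x_{ij})\big).
\end{equation}
Let $\odot$ denote the symmetric tensor product. In the even case the \emph{coefficients} $C_e^\alpha$ are, up to nonzero numerical factors, the entries of
\begin{equation}\label{eq:coefeven}
a_{ij}\odot\xi_{ij}-b_{ij}\odot x_{ij}\qquad\text{and}\qquad c_{ij}.
\end{equation}
In the radial case they are, with $z=X_{ij}+x_{ij}$,
\begin{equation}\label{eq:coefrad}
(z\cdot a_{ij})(z\cdot\xi_{ij})-(z\cdot b_{ij})(z\cdot x_{ij})\qquad\text{and}\qquad a_{ij}\cdot\xi_{ij}-b_{ij}\cdot x_{ij}+z\cdot c_{ij}.
\end{equation}

\begin{Thm}[Separation of the pair interactions]\label{thm:sep}
Let $a,b,c$ be polynomial maps of degree at most two and let $\xi\in E$. If $\Theta$ is thin, then there are a small ideal $\cI$ and a set $\cS$ of boundedly many particles such that $C_e^\alpha\in\cI$ for all $\alpha$ and all pairs $e$ disjoint from $\cS$.
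\end{Thm}
\begin{proof}[Proof outline]
The complete proof is given in Appendix \ref{sec:app}. From many disjoint pairs that violate the conclusion, we extract boundedly many matrices whose diagonals have no common zero. Their ranks are bounded by Lemma \ref{lem:rank}. Genericity forces them to be sparse, so they contain large diagonal submatrices. This contradicts the rank bound.
\end{proof}

The exceptional particles are controlled by their interactions with the others.

\begin{Lemma}\label{lem:star}
Let $\zeta\in E$ and suppose that $\ip{A(X+x)\zeta}{x}$ is thin. If $\zeta$ is supported on boundedly many particles, then $\zeta=0$. In the even case, $\zeta\in\Const$ holds without any assumption on the support.
\end{Lemma}
\begin{proof}
The given series is $\cE\ip{\nabla\Pot(X+x)}{\zeta}$, so $\ip{\nabla\Pot(X+x)}{\zeta}$ is thin. Let $\cS$ be the support of $\zeta$ and suppose that $t_0\in\cS$. Choose $v\in\QQ^d$ with $v\cdot X_{ij}\ne0$ for all $i\neq j$. We restrict to $x_t=0$ for $t\in\cS$ and $x_j=\sigma_jv$ for $j\notin\cS$. Up to a constant term and the factor $1/N$, the series becomes
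\[
\sum_{j\notin\cS}f_j(\sigma_j),\qquad f_j(\sigma)=\sum_{t\in\cS}\zeta_t\cdot\nabla\cV(X_{tj}-\sigma v).
\]
By Lemma \ref{lem:rank}, the Taylor coefficients of $f_j$ of orders $3,\dots,k_*-1$ vanish for all but boundedly many $j$. In the radial case we also discard the at most $d$ indices with $\zeta_{t_0}\cdot X_{t_0j}=0$. By (A), we can successively choose $r=2d|\cS|+1$ remaining indices $j$ such that all corresponding $X_{tj}$, $t\in\cS$, are pairwise inequivalent.

Each chosen $j$ gives $k_*-3$ linear equations for the $k_*$-jets at the points $\pi(X_{tj})$. Their coefficients lie in the field generated by $\zeta$ and the positions involved. They are independent, because the equation of order $n$ involves derivatives up to order $n+1$, and this order does occur at $\pi(X_{t_0j})$. The points and jets therefore generate a field of transcendence degree at most
\[
d(2|\cS|+r)+r|\cS|\delta_{k_*}-r(k_*-3)<r|\cS|\delta_{k_*}.
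\]
This contradicts genericity.

For the last assertion, apply Theorem \ref{thm:sep} with $a=b=0$ and $c=\zeta$. A small ideal contains no nonzero constant, so $\zeta$ is constant outside boundedly many particles. Subtracting this constant does not change the series, and the first assertion applies.
\end{proof}

Let $\mathcal N(X)=\Const$ in the even case. In the radial case, let $\mathcal N(X)$ be the space of infinitesimal rigid motions $(BX_i+\tau)_i$ with $B=-B^\top$ and $\tau\in\R^d$.

\begin{Prop}\label{prop:rigid}
Consider a design and a point $X\in\Omega$ with $P\nabla\Vcl(X)=0$. Then $g(X)$ has a unique eigenvalue $\lambda=\lambda(X)>0$ of multiplicity greater than $\frac12\dim W$. The map $a$ of Proposition \ref{prop:elim} is congruent to $\lambda x$ modulo a small ideal, and
\[
\lambda T(X)w-w\in\mathcal N(X)\qquad\text{for all }w\in Z(X).
\]
\end{Prop}
\begin{proof}
The space $T(X)Z(X)$ has codimension at most $2m$. Hence it projects onto the coordinates of all particles outside some set $\cS_0$ with $|\cS_0|\le2m$. For a dense set of $w\in Z(X)$, these coordinates of $\xi=T(X)w$ are algebraically independent over $\QQ(X)$. Fix such a $w$. Proposition \ref{prop:elim} and Theorem \ref{thm:sep} provide $b,c,\cI$ and $\cS$. We enlarge $\cS$ by boundedly many particles so that $\cS_0\subseteq\cS$ and the entries of the $x_i$, $i\notin\cS$, are linearly independent modulo $\cI$.

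Choose a set $O$ of $(d+1)^2$ particles outside $\cS$. For all $t\in\cS\cup O$, add to $\cI$ the entries of $x_t$ and of the linear and quadratic parts of $a_t,b_t,c_t$. We write $\equiv$ for congruence modulo the resulting small ideal $\cI'$. Both ideals are homogeneous, so congruences can be separated by degree.

\medskip\noindent\textbf{The even case:} For $i\notin\cS\cup O$ and $o\in O$, the coefficients \eqref{eq:coefeven} give
\begin{equation}\label{eq:io}
a_i\odot\xi_{io}\equiv(b_i-w_o)\odot x_i,\qquad c_i\equiv0 .
\end{equation}
Subtracting the first relation for $o\ne o'$ yields $a_i\odot\xi_{oo'}\equiv w_{oo'}\odot x_i$. For some $i$, the entries of $x_i$ are linearly independent modulo $\cI'$. Hence for every $z\in\R^d$ there is $z'$ with $z'\odot\xi_{oo'}=w_{oo'}\odot z$. Since $\xi_{oo'}\ne0$, this forces $w_{oo'}=\lambda\xi_{oo'}$ for some $\lambda\in\R$. This is trivial for $d=1$, and for $d\geq2$ it follows by unique factorization from a vector $z$ not parallel to $\xi_{oo'}$.

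The map $z\mapsto z\odot\xi_{oo'}$ is injective, so $a\equiv\lambda x$. The terms of degree at least two in \eqref{eq:io} now give $(b_i-w_i)\odot x_i\equiv0$. With $\zeta=\lambda\xi-w$, the coefficients of \emph{every} pair are therefore congruent to $\zeta_{ij}\odot x_{ij}$ and $0$. For pairs meeting $\cS$ this follows from the relations just proved. For the other pairs both sides lie in $\cI'$. Thus $\Theta\equiv\ip{A(X+x)\zeta}{x}$, and $\zeta\in\Const$ by (T3) and Lemma \ref{lem:star}.

\medskip\noindent\textbf{The radial case:} For $i,j\notin\cS$, the linear part of the first coefficient in \eqref{eq:coefrad} gives
\begin{equation}\label{eq:lambdaij}
X_{ij}\cdot a^{(1)}_{ij}-\lambda_{ij}\,X_{ij}\cdot x_{ij}\in\cI,\qquad\text{where }\lambda_{ij}:=\frac{X_{ij}\cdot w_{ij}}{X_{ij}\cdot\xi_{ij}} .
\end{equation}
We use the classical fact that, on an affinely spanning set of points, the equations $X_{ij}\cdot x_{ij}=0$ characterize the infinitesimal rigid motions. A dimension count shows that the linear forms $X_{ij}\cdot x_{ij}$ of $d+2$ particles satisfy exactly one linear relation, up to a factor. Its coefficients are $\mu_i\mu_j$, where $(\mu_i)$ is the affine dependence of the points. They are all nonzero by admissibility. Applying this relation to $a^{(1)}$ and using \eqref{eq:lambdaij}, we see that $(\mu_i\mu_j\lambda_{ij})$ is a relation as well. Hence all $\lambda_{ij}$ have a common value $\lambda$.

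It follows that $\lambda\xi-w=\zeta+(BX_i+\tau)_i$ with $B$ skew-symmetric and $\zeta$ supported in $\cS$. The coefficients \eqref{eq:coefrad} do not change if we replace $a,b,c$ by
\[
\tilde a=a-\lambda x,\qquad \tilde b_i=b_i-\lambda\xi_i+B(X_i+x_i)+\tau,\qquad \tilde c_i=c_i-Bx_i .
\]
Here $\tilde b(0)=-\zeta$. Let $i\notin\cS\cup O$. By \eqref{eq:lambdaij}, $X_{io}\cdot\tilde a_i^{(1)}\equiv0$ for all $o\in O$, so $\tilde a_i^{(1)}\equiv0$. The quadratic part of the first coefficient then gives
\[
(X_{io}\cdot\xi_{io})(X_{io}\cdot\tilde a^{(2)}_i)\equiv(X_{io}\cdot\tilde b_i^{(1)})(X_{io}\cdot x_i).
\]
Apply a linear functional on quadratic forms that vanishes on those in $\cI'$. It sends $\tilde a_i^{(2)}$ to some $v\in\R^d$ and $\tilde b_i^{(1)}\otimes x_i$ to some $S\in\R^{d\times d}$. If $v\ne0$, then $X_{io}\cdot v\neq0$ for at least $d^2+d+1$ indices $o$. The corresponding numbers $X_{io}\cdot\xi_{io}$ lie in $\QQ(X,v,S)$ and are algebraically independent over $\QQ(X)$, which is impossible. Thus $\tilde a\equiv0$.

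With $z=X_i+x_i-y$, we now have
\[
(z\cdot\tilde b_i)(z\cdot x_i)\equiv0,\qquad z\cdot\tilde c_i-\tilde b_i\cdot x_i\equiv0
\]
whenever $y=X_o$ with $o\in O$. These expressions have degree at most two in $y$, and the points $X_o$ do not lie on a quadric. So the congruences hold for all $y$, in particular for $y=X_t$ with $t\in\cS$. Consequently, the coefficients of every pair are congruent to those of the triple $(0,-\zeta,0)$. Thus $\Theta\equiv\ip{A(X+x)\zeta}{x}$, and $\zeta=0$ by Lemma \ref{lem:star}.

\medskip\noindent\textbf{Conclusion:} In both cases $g(X)Qx=a^{(1)}(x)\equiv\lambda x$. Hence $g(X)=\lambda I$ on a subspace of $W$ of bounded codimension. Since $N$ is large, $\lambda$ is the eigenvalue in the statement and does not depend on $w$. The assertion extends to all $w\in Z(X)$ by density.
\end{proof}

Proposition \ref{prop:rigid} only concerns the directions in $Z(X)$. We obtain the remaining directions of $W$ by applying it at neighboring points.

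\begin{Thm}[Realizable inertia operators]\label{thm:inertia}
In the even case, every design admits $\lambda>0$ and a symmetric operator $\kappa$ on $Y$ such that
\[
\lambda T(\Xeq)w-M_\kappa w\in\Const\qquad\text{for all }w\in W .
\]
\end{Thm}
\begin{proof}
Since $\nabla^2\Vcl(\Xeq)>0$, the set $\Sigma=\{P\nabla\Vcl=0\}$ is a smooth graph over $W$ near $\Xeq$. Proposition \ref{prop:rigid} applies at each of its points. Let $W'=(Y+\Const)^\perp$. We claim that
\begin{equation}\label{eq:scalar}
g(X)w'=\lambda(X)w'\qquad\text{for }X\in\Sigma,\ w'\in W'.
\end{equation}
As the median eigenvalue of $g$, the function $\lambda$ is continuous. It therefore suffices to consider the dense set of $X\in\Sigma$ near which $QA|_Y$ has constant rank on $\Sigma$. Near such a point, $Z$ is a smooth vector bundle over $\Sigma$. By Proposition \ref{prop:rigid},
\[
\ip{w}{\lambda g^{-1}w'-w'}=\ip{\lambda Tw-w}{w'}=0\qquad\text{for }w\in Z,\ w'\in W'.
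\]
Taking a nonzero $w'\in Z(X)\cap W'$ and a smooth section $w$ through it shows that $\lambda$ is smooth near $X$. Now fix any $w'\in W'$. The orthogonal complement of $Z$ in $W$ is $QAY$, so $\lambda g^{-1}w'-w'=QA\zeta$ with a smooth $Y$-valued function $\zeta$ on $\Sigma$.

For small $x\in W$, let $X'$ be the point of $\Sigma$ in $X+x+Y$. We evaluate the last identity at $X'$ and take the scalar product with $g(X')x$:
\[
\lambda(X')\ip{w'}{x}-\ip{w'}{g(X')x}=\ip{A(X')\zeta(X')}{g(X')x}.
\]
By (T4), up to thin terms we may replace $\lambda(X')$, $\zeta(X')$, $A(X')$ and $g(X')x$ by $\lambda(X)$, $\zeta(X)$, $A(X+x)$ and $\bar a(x)$. The left-hand side is then thin by Proposition \ref{prop:elim}(i). On the right-hand side, (T2), (T3) and Proposition \ref{prop:rigid} allow us to replace $\bar a(x)$ by $\lambda(X)x$. Hence $\ip{A(X+x)\zeta(X)}{x}$ is thin on $W$, and thus on $E$. Lemma \ref{lem:star} gives $\zeta(X)\in\Const$. Therefore $A(X)\zeta(X)=0$, which proves \eqref{eq:scalar}.

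At $\Xeq$, identity \eqref{eq:scalar} shows that $\lambda Tw-w\in Y+\Const$ for all $w\in W$. Modulo $\Const$, this map vanishes on $Z(\Xeq)=\ker(P\Aeq|_W)$. Hence there is a linear map $\kappa_0\colon P\Aeq W\to Y$ with $\lambda Tw-w-\kappa_0P\Aeq w\in\Const$. By Lemma \ref{lem:match}, the form $\ip{P\Aeq w}{\kappa_0P\Aeq w'}$ is symmetric on $W$. So $\kappa_0$ extends to a symmetric operator $\kappa$ on $Y$.
\end{proof}

\section{Application to set-point stabilization of the Cucker--Smale model}\label{sec:appl}

We can now state the criterion.

\begin{Thm}[Stabilizability by energy shaping]\label{thm:main}
For all $m,d\geq1$ there is $N_0(m,d)$ with the following property. Consider Example \ref{ex:CS} with $N\ge N_0(m,d)$, any smooth $\psi\ge0$ and any control operator of rank at most $m$. Let $\cV$ be a generic even potential, and let $\Xeq$ consist of distinct points and satisfy $\nabla\Pot(\Xeq)\in\operatorname{ran}\cB$.

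\noindent\textup{(i)} A strict design exists if and only if some symmetric $\kappa$ satisfies \eqref{L1} and \eqref{L2}. In this case \eqref{eq:feedback}, with large $\beta$ and $\gamma$, gives a strict design and makes $(\Xeq,0)$ locally exponentially stable.

\noindent\textup{(ii)} If a design exists, strict or not, then
\begin{equation}\label{eq:crit}
\ip{\Aeq w}{w}>0\quad\text{for all }w\ne0\text{ with }\cB^*w=0\text{ and }\cB^*\Aeq w=0 .
\end{equation}
In particular, $\Aeq$ has at most $2m$ nonpositive eigenvalues, counted with multiplicity. Conversely, \eqref{eq:crit} implies that a design exists if $\psi=0$, and that a strict design exists if $\psi$ is a positive constant and $\Const\subseteq\operatorname{ran}\cB$.

\noindent\textup{(iii)} Assertion \textup{(ii)} remains true if $\cV$ is instead a generic radial potential, $\Xeq$ is admissible for the radial case, and $\nabla\Pot(\Xeq)=0$.
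\end{Thm}
\begin{proof}
The operators $\Aeq$ and $\Psi(\Xeq)$ are symmetric and vanish on $\Const$. Theorem \ref{thm:inertia} therefore turns the two inequalities of Lemma \ref{lem:match} into \eqref{L1} and \eqref{L2}. Together with Theorem \ref{thm:suff}, this proves (i).

In (ii) and (iii) we have $\mathcal N(\Xeq)\subseteq\ker\Aeq$. In the radial case this holds because rigid motions map critical points of $\Pot$ to critical points. For $w\in Z(\Xeq)\setminus\{0\}$, Proposition \ref{prop:rigid} and Lemma \ref{lem:match} give
\[
\ip{\Aeq w}{w}=\lambda\ip{\Aeq w}{T(\Xeq)w}>0 .
\]
This is \eqref{eq:crit}, and the eigenvalue bound follows from $\operatorname{codim}Z(\Xeq)\le2m$. The converse statements follow from \eqref{eq:finsler} and Theorem \ref{thm:suff}. Indeed, if $\psi>0$ is constant and $\Const\subseteq Y$, then $\Psi w=\psi w$ on $W$, so \eqref{L2} holds for every $\kappa$.
\end{proof}

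\begin{Cor}[Least number of inputs]\label{cor:inputs}
Let $\cV$ be generic in either class, let $\Xeq$ be admissible with $\nabla\Pot(\Xeq)=0$, and let $\psi$ be a positive constant. Suppose that $\Aeq$ has $n\ge1$ nonpositive eigenvalues on $\Const^\perp$, counted with multiplicity, and let $\mu$ be the largest of their multiplicities. Put
\[
m=d+\max\{\lceil n/2\rceil,\mu\}.
\]
If $N\ge N_0(m,d)$, then $m$ is the least rank of a control operator with $\Const\subseteq\operatorname{ran}\cB$ that admits a design. For this rank the design can be chosen strict.
\end{Cor}
\begin{proof}
Write $Y=\Const\oplus Y_0$ with $Y_0\subseteq\Const^\perp$. Then $Z(\Xeq)$ has codimension at most $2\dim Y_0$ in $\Const^\perp$. It also contains every eigenvector of $\Aeq$ that is orthogonal to $Y$. Hence \eqref{eq:crit} requires $n\le2\dim Y_0$ and $\mu\le\dim Y_0$.

Conversely, let $v_1,\dots,v_n$ be orthonormal eigenvectors for the nonpositive eigenvalues in increasing order. Put $v_l=0$ for $l>n$, and let $r=m-d$. Let $Y_0$ be spanned by $v_l+v_{l+r}$ for $1\le l\le r$. If $l+r\le n$, the two summands belong to different eigenvalues because $r\geq\mu$. Thus $Y_0+\Aeq Y_0$ contains all $v_l$, and \eqref{eq:crit} holds.
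\end{proof}

\begin{Rem}
The feedbacks of \cite{HJT} have $T=I-c_2\cB\cB^*$, so $Tw=w$ on $W$. This corresponds to $\kappa=0$. By Lemma \ref{lem:match}, their closed-loop potential has a nondegenerate minimum only if $\Aeq$ is positive definite on $W$. In the setting of Corollary \ref{cor:inputs} this requires rank at least $d+n$. For simple eigenvalues, the feedback \eqref{eq:feedback} thus lowers the number of additional inputs from $n$ to $\lceil n/2\rceil$, and no design needs fewer.
\end{Rem}

The last example shows that the obstruction is not caused by a lack of controllability.

\begin{Ex}[A controllable formation without a design]
Let $m\geq d$, $N\ge N_0(m,d)$ and $Nd>2m$, and let $\psi\geq0$ be constant. Choose $\Xeq$ such that the differences $\Xeq_{ij}$, $i<j$, are nonzero and distinct up to sign. Choose an even, compactly supported $\cV_0$ whose gradient vanishes at all $\Xeq_{ij}$, and whose Hessian there is $-I$ if $|i-j|=1$ and $0$ otherwise. Then $-N\Aeq$ is the Laplacian of a path, tensored with the identity of $\R^d$.

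The path Laplacian has simple eigenvalues, and its eigenvectors have nonzero first entries. For each $s\in\mathbb C$, the kernel of $s^2+s\Psi+\Aeq$ lies in a single eigenspace of $\Aeq$. By the Hautus test, the linearization is controllable through one leader, $\cB u=(u,0,\dots,0)$.

The equilibrium is nondegenerate modulo translations. It therefore persists, together with controllability and the $(N-1)d$ negative eigenvalues, for all potentials close to $\cV_0$. By Lemma \ref{lem:residual}, a residual set of these is generic. For each of them, one leader stabilizes the equilibrium locally exponentially by linear feedback. By Theorem \ref{thm:main}(ii), no control operator of rank at most $m$ admits a design.
\end{Ex}

\appendix
\section{Proof of Theorem \ref{thm:sep}}\label{sec:app}

We first consider a single pair. Let $\mathcal P$ be the space of tuples $p=(p^\alpha)_{1\le|\alpha|\le2}$ of polynomials of degree at most five in $(s,t)\in\R^d\times\R^d$. We set
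\[
K=\dim\mathcal P+d+1,\qquad k_*=8K+21,\qquad\delta=\delta_{k_*}.
\]
For $p\in\mathcal P$ and $z\ne0$, expand
\begin{equation}\label{eq:single}
\sum_\alpha p^\alpha(s,t)\,(\partial^\alpha\varphi)\big(\pi(z+s-t)\big)
\end{equation}
at $s=t=0$. Let $\mathcal L_{p,z}\varphi$ be the sum of the terms of degree at least six in $s$, degree at least six in $t$, and total degree at most $k_*-2$. This is a linear function of the $k_*$-jet of $\varphi$ at $\pi(z)$, with coefficients in $\QQ(p,z)$.

\begin{Lemma}\label{lem:single}
If $p\ne0$, then $\mathcal L_{p,z}$ has rank at least $K$ on the space of $k_*$-jets.
\end{Lemma}
\begin{proof}
Choose $\nu\neq0$ such that $p'=\sum_{|\alpha|=1}\nu^\alpha p^\alpha$ and $p''=\sum_{|\alpha|=2}\nu^\alpha p^\alpha$ are not both zero. The polynomial $\ell=\nu\cdot(\pi(z+s-t)-\pi(z))$ has degree at most two, and its lowest part $\ell^{(1)}$ is a nonzero linear form in $s-t$. For the jet of $(\nu\cdot(\,\cdot\,-\pi(z)))^k$, expression \eqref{eq:single} equals
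\[
k\,\ell^{k-2}\big((k-1)p''+\ell p'\big).
\]
This is nonzero for all but at most one $k\in\{14,22,\dots,14+8K\}$. Its lowest homogeneous part then has degree in $[k-2,k+5]$ and is divisible by $(\ell^{(1)})^{k-2}$.

Substitute $(s,t)=(\sigma s_0,t_0)$ with general $s_0,t_0$ into this part. We obtain a nonzero polynomial in $\sigma$ with a nonzero root of multiplicity at least $k-2$. By Haj\'os' lemma, a consequence of the Vandermonde determinant, it has at least $k-1\ge13$ terms. Only twelve bidegrees are discarded in the definition of $\mathcal L_{p,z}$, so the lowest part survives. We obtain $K$ nonzero images with different lowest degrees, and they are linearly independent.
\end{proof}

In particular, if $p\ne0$ and $h=\mathcal L_{p,z}\varphi$, then
\begin{equation}\label{eq:trdeg}
\text{the $k_*$-jet of $\varphi$ at $\pi(z)$ has transcendence degree at most $\delta-K$ over $\QQ(p,z,h)$.}
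\end{equation}
The following proof separates variables by restricting to disjoint sets of coordinates. A related device is used for tensor ranks in \cite{Karam}.

\begin{proof}[Proof of Theorem \ref{thm:sep}]
Fix decompositions of $\Theta^{(3)},\dots,\Theta^{(k_*)}$ into boundedly many products. Let $\cI$ be generated by all factors of degree one or two. For a set $D$ of particles, let $\mathfrak m_D$ be the ideal generated by the entries of $x_i$, $i\in D$. Let $E_D$ be the common kernel of these entries and of the linear generators of $\cI$.

\medskip\noindent\textbf{Induction on the degree:} We prove the following statement for $r=2,1,0,-1$. There is a set $\cS$ of bounded size such that all pairs $e=(i,j)$ disjoint from $\cS$ satisfy
\begin{equation}\label{eq:induct}
C_e^\alpha\equiv\sum_{|\beta|\le5-r}(x_i,x_j)^\beta R_e^{\alpha\beta}(x)\pmod\cI,\qquad\deg R_e^{\alpha\beta}\le r .
\end{equation}
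For $r=2$ this follows from \eqref{eq:coefeven} and \eqref{eq:coefrad}. For $r=-1$ the right-hand side is zero, and the statement is the theorem.

Assume it for some $r\ge0$. Call a pair $e$ disjoint from $\cS$ \emph{bad} if the part of degree $r$ of some $R_e^{\alpha\beta}$ does not lie in $\cI+\mathfrak m_e$. We denote one such part by $R_e$. Pairs that are not bad satisfy \eqref{eq:induct} with $r-1$. It suffices to bound the size of a family of pairwise disjoint bad pairs, since we can then add the particles of a maximal family to $\cS$.

For all pairs disjoint from $\cS$, we replace the coefficients in \eqref{eq:pairs} by the right-hand sides of \eqref{eq:induct}. The resulting series $\Theta'$ differs from $N\Theta$ by an element of $\cI$, and all its coefficients have degree at most five.

\medskip\noindent\textbf{Selection of pairs:} Each bad pair $e$ has a set $\cS_e$ of bounded size, disjoint from $e$, such that $R_e\notin\cI+\mathfrak m_D$ whenever $D\cap\cS_e=\emptyset$. To see this, note that $R_e|_{E_e}$ is not a linear combination of the restrictions of the generators of degree $r$. By Gaussian elimination, $E_e$ has a basis of vectors with supports of bounded size. Linear independence of boundedly many forms of degree at most two is detected by boundedly many of their coefficients in this basis. So the property of $R_e$ persists on the span of boundedly many basis vectors. We let $\cS_e$ be the union of their supports.

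Fix $n$. From a sufficiently large family of disjoint bad pairs we can select $e_l=(i_l,j_l)$, $1\le l\le n$, with the following properties, where $z_{ll'}:=X_{i_l}-X_{j_{l'}}$.
\begin{itemize}
\item[(a)] The union $D$ of the selected pairs is disjoint from all $\cS_{e_l}$.
\item[(b)] Vectors $z_{ll'}$ with $l\ne l'$ that belong to different sets $\{l,l'\}$ are inequivalent.
\end{itemize}
Indeed, select the pairs at random. There are $O(n^4)$ possible violations. For each of them, once all but a suitable one of the selected pairs are fixed, only boundedly many choices of that pair cause it. For (b) this follows from (A). Hence a family of size $Cn^4$ with bounded $C$ suffices. It remains to bound $n$. All bounds below are independent of $n$.

\medskip\noindent\textbf{Removal of the nonlocal variables:} We construct a homogeneous differential operator $\Lambda$ of order $r$ with constant coefficients. For $r=0$ it is the identity. For $r=1$ it is $\partial_v$ with $v\in E_D$. For $r=2$, choose a basis $f_1,\dots,f_\rho$ of the span of the quadratic generators restricted to $E_D$, and vectors $v_1,\dots,v_\rho\in E_D$, such that $(f_\iota(v_{\iota'}))$ is the identity matrix. Put
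\[
\Lambda=\partial_v^2-\sum_{\iota=1}^\rho f_\iota(v)\,\partial_{v_\iota}^2,\qquad v\in E_D .
\]
For a quadratic form $R$ we have $\Lambda R=2\big(R-\sum_\iota R(v_\iota)f_\iota\big)(v)$. In all three cases, a form $R$ of degree $r$ satisfies $\Lambda R=0$ for every $v$ if and only if $R\in\cI+\mathfrak m_D$. By (a), we can fix $v$ such that $\Lambda R_{e_l}\ne0$ for all $l$.

Each homogeneous part of $\Theta'$ of degree between $3$ and $k_*$ is a sum of boundedly many products. In each product, either one factor is a generator of $\cI$ or both factors have degree at least three. The directions in $\Lambda$ annihilate the linear generators, and for $r=2$ the operator $\Lambda$ annihilates the quadratic generators. By the product rule, each part of $\Lambda\Theta'$ of degree between $12$ and $k_*-2$ is therefore a sum of boundedly many products of forms of positive degree.

\medskip\noindent\textbf{Extraction of matrices of bounded rank:} Fix $s,t\in\R^d$. Restrict $\Lambda\Theta'$ to
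\[
x_{i_l}=\sigma_ls,\qquad x_{j_l}=\tau_lt,\qquad x_i=0\quad\text{for }i\notin D,
\]
and take the part of bidegree $(k,k')$ in $(\sigma,\tau)$, where $k,k'\ge6$ and $k+k'\le k_*-2$. It is still a sum of boundedly many products.

Only the pairs $\{i_l,j_{l'}\}$ contribute. For any other pair, the derivatives of $\varphi$ are independent of $\sigma$ or of $\tau$, and the coefficients contribute at most degree five in that group of variables. We orient a contributing pair as $(i_l,j_{l'})$, which changes at most the signs of its coefficients. On its term, $\Lambda$ acts only on the polynomials $R_e^{\alpha\beta}$ and turns them into constants. The coefficients thus become a tuple $p_{ll'}\in\mathcal P$, and $p_{ll}\ne0$ by the choice of $v$. The extracted part is
\[
\sum_{l,l'}h_{ll'}^{k,k'}(s,t)\,\sigma_l^k\tau_{l'}^{k'},\qquad h_{ll'}:=\mathcal L_{p_{ll'},z_{ll'}}\varphi ,
\]
where the superscript denotes the part of bidegree $(k,k')$ in $(s,t)$. By Lemma \ref{lem:rank}, the matrix $(h^{k,k'}_{ll'}(s,t))_{l,l'}$ has bounded rank.

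Let $(k,k')$ run through all allowed bidegrees, and let $(s,t)$ run through a fixed finite set of rational points that determines polynomials of degree at most $k_*$. We obtain boundedly many $n\times n$ matrices of bounded rank, which determine all $h_{ll'}$. An $n\times n$ matrix of rank $\rho$ is a product of two matrices with $\rho n$ entries each. Hence the coefficients of all $h_{ll'}$ generate a field of transcendence degree at most $C_1n$, with bounded $C_1$.

\medskip\noindent\textbf{Use of genericity:} First, $h_{ll}\ne0$ for every $l$. Otherwise, by \eqref{eq:trdeg}, the point $\pi(z_{ll})$ and the jet at this point would have transcendence degree at most $d+\dim\mathcal P+\delta-K<\delta$.

Second, join $l\ne l'$ by an edge if $h_{ll'}\ne0$ or $h_{l'l}\ne0$. Let $n_1$ be the number of edges, and choose one nonzero entry for each edge. The corresponding tuples $p_{ll'}$ are nonzero, and the corresponding vectors $z_{ll'}$ are pairwise inequivalent by (b). We adjoin the positions of the particles in $D$, all $h_{ll'}$, the chosen $p_{ll'}$, and finally the jets. Genericity and \eqref{eq:trdeg} give
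\[
n_1\delta\le2dn+C_1n+n_1(\dim\mathcal P+\delta-K).
\]
Thus $n_1\le(2d+C_1)n$.

By Tur\'an's theorem, the graph has an independent set of size at least $n/(4d+2C_1+1)$. On this set all our matrices are diagonal, and each diagonal position is nonzero in at least one of them. Its size is therefore at most the sum of their ranks, which is bounded. Hence $n$ is bounded, and the induction is complete.
\end{proof}

\begin{thebibliography}{99}
\bibitem{CS} F. Cucker and S. Smale. Emergent behavior in flocks. \emph{IEEE Trans. Automat. Control} 52, 2007.
\bibitem{JT} B. Jacob and C. Totzeck. Port-Hamiltonian structure of interacting particle systems and its mean-field limit. \emph{Multiscale Model. Simul.} 22, 2024.
\bibitem{OSME} R. Ortega, A. van der Schaft, B. Maschke and G. Escobar. Interconnection and damping assignment passivity-based control of port-controlled Hamiltonian systems. \emph{Automatica} 38, 2002.
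\bibitem{HJT} D. J. Happ, B. Jacob and C. Totzeck. Feedback approaches for set-point stabilization of interacting particle systems. arXiv:2608.17222, 2026.
\bibitem{HJT2} D. J. Happ, B. Jacob and C. Totzeck. Instantaneous control for stabilization of interacting particle systems: convergence rates and dominant frequencies. arXiv:2611.09838, 2026.
\bibitem{OSGB} R. Ortega, M. W. Spong, F. G\'omez-Estern and G. Blankenstein. Stabilization of a class of underactuated mechanical systems via interconnection and damping assignment. \emph{IEEE Trans. Automat. Control} 47, 2002.
\bibitem{Chang} D. E. Chang. On the method of interconnection and damping assignment passivity-based control for the stabilization of mechanical systems. \emph{Regul. Chaotic Dyn.} 19, 556--575, 2014.
\bibitem{Gh} B. Gharesifard. Stabilization of systems with one degree of underactuation with energy shaping, a geometric approach. arXiv:1002.2135, 2010.
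\bibitem{NCL} W. M. Ng, D. E. Chang and G. Labahn. Energy shaping for systems with two degrees of underactuation and more than three degrees of freedom. \emph{SIAM J. Control Optim.} 51, 2013.
\bibitem{Don} A. Donaire et al. Shaping the energy of mechanical systems without solving partial differential equations. \emph{IEEE Trans. Automat. Control} 61, 2016.
\bibitem{Wu} C. Wu, W. Liu, M. Zhang, J. Hu and R. Ortega. On IDA-PBC with maximum energy shapeability. arXiv:2601.01385, 2026.
\bibitem{GS} F. G\'omez-Estern and A. van der Schaft. Physical damping in IDA-PBC controlled underactuated mechanical systems. \emph{Eur. J. Control} 10, 2004.
\bibitem{KM} B. Kruglikov and V. S. Matveev. The geodesic flow of a generic metric does not admit nontrivial integrals polynomial in momenta. arXiv:1510.01493, 2015.
\bibitem{AH} T. Ananyan and M. Hochster. Small subalgebras of polynomial rings and Stillman's conjecture. \emph{J. Amer. Math. Soc.} 33, 2020.
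\bibitem{LeGal} O. Le Gal. A generic condition implying o-minimality for restricted $C^\infty$-functions. \emph{Ann. Fac. Sci. Toulouse Math.} 19, 479--492, 2010.
\bibitem{Kot} P. Kotyczka. Local linear dynamics assignment in IDA-PBC. \emph{Automatica} 49, 2013.
\bibitem{GSZ} S. Grillo, L. Salomone and M. Zuccalli. On the relationship between the energy shaping and the Lyapunov constraint based methods. arXiv:1601.03975, 2016.
\bibitem{Karam} T. Karam. High-rank subtensors of high-rank tensors. Preprint, 2022.
\end{thebibliography}

\end{document}
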